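# Characterizing the Supermajority Stable Set via Strategyproofness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brandt and Lederer have shown that, under mild conditions, Fishburn-strategyproof social choice correspondences (SCCs) that only depend on majority margins must return dominant sets. We ask what remains of this result when a pairwise victory requires more than a fraction $q\in(\frac12,1)$ of the votes. For $m\ge3$ alternatives, strict preferences, and a variable electorate, we determine all neutral, non-imposing, and strategyproof SCCs that only depend on the resulting supermajority relation. They are the neutral and non-imposing robust dominant set rules and, precisely when $q\ge1-\frac1m$, one further SCC: the von Neumann–Morgenstern stable set. The latter is the only Pareto-optimal member of this class. The same threshold applies to neutral, monotonic, and strategyproof SCCs that only depend on the pairwise vote shares, provided that we restrict attention to profiles containing every ranking. If such an SCC ever selects a single winner whose share against some rival is below $1-\frac1m$, it always returns a superset of the top cycle.

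## 1 Introduction

Set-valued voting rules offer a narrow escape from the Gibbard–Satterthwaite theorem. Brandt and Lederer (2023) mapped out this escape for voters who compare sets by Fishburn's extension. They considered neutral, non-imposing, and homogeneous social choice correspondences (SCCs) that only depend on the majority margins. Such an SCC can only be strategyproof if every chosen alternative defeats every unchosen one. Sets of this kind are called dominant, and the smallest of them is the top cycle.

Many constitutions require two thirds or three quarters of the votes for a decision. Margins cannot express such a requirement because they do not reveal the size of the electorate. Dominant sets can still be defined, and the corresponding top cycle is still strategyproof. *Is returning dominant sets still the only way to be strategyproof?*

We show that the answer changes at a sharp threshold. Suppose that there are $m\ge 3$ alternatives and that $x$ defeats $y$ if more than a fraction $q\in(\frac12,1)$ of the voters prefer $x$ to $y$. Consider the neutral, non-imposing, and strategyproof SCCs that only depend on this relation. If $q<1-\frac1m$, all of them return dominant sets. If $q\ge1-\frac1m$, there is exactly one exception, the *stable set* of von Neumann and Morgenstern (1944). It returns a set of alternatives that do not defeat each other and that together defeat all others. Unlike the dominant set rules, it is Pareto-optimal. Internal and external stability thus follow from strategyproofness and Pareto-optimality among neutral supermajoritarian SCCs.

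Our second theorem shows that the threshold does not come from discarding the exact vote shares. We allow the SCC to depend on the pairwise shares in any neutral and monotonic way, and we consider profiles in which every ranking occurs. If the SCC is strategyproof and ever settles on a single winner with less than $1-\frac1m$ of the votes against some rival, then it returns dominant sets in all these profiles.

The number $1-\frac1m$ is the smallest quota that rules out supermajority cycles. Hence, the mere possibility of a cycle through all $m$ alternatives forces dominant sets even in profiles that contain no cycle.

## 2 Related Work

The notion of strategyproofness used here goes back to Fishburn (1972) and Gärdenfors (1979). It is satisfied by the Pareto rule (Feldman, 1979), the top cycle, and a few related SCCs (see Brandt and Brill, 2011). Brandt and Geist (2016) proved that it is incompatible with Pareto-optimality for neutral majoritarian SCCs when $m\ge5$ and there are sufficiently many voters. Corollary 1 determines the quotas for which this incompatibility persists. Brandt et al. (2022) studied SCCs based on pairwise supports, but their negative results rely on ties in individual preferences.

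The closest work is that of Brandt and Lederer (2023), from whom we take the notion of a robust dominant set rule. Their Remark 10 extends their characterization to supermajority relations given by a fixed *number* of excess votes. Such relations always admit cycles, so the stable set does not appear. Our Lemma 3 adapts their weak monotonicity and weak localizedness conditions. The remainder of their proof repeatedly adds pairs of voters with opposite preferences. This operation changes vote shares, so we need a different argument.

The acyclicity bound is classical (Ferejohn and Grether, 1974; Greenberg, 1979; Nakamura, 1979), as is the uniqueness of stable sets of acyclic relations (von Neumann and Morgenstern, 1944). Incentives have been studied for cores under a different notion of manipulation (Demange, 1987), and stable sets have served as a solution concept in implementation theory (Korpela et al., 2023). We know of no earlier observation that the supermajority stable set is Fishburn-strategyproof.

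## 3 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives. A *profile* $R$ assigns a strict ranking $\succ_i$ of $A$ to each voter $i$ of a finite, non-empty electorate of arbitrary size. A profile is *rich* if each of the $m!$ rankings occurs at least once. The *share* $s_R(x,y)$ is the fraction of voters who prefer $x$ to $y$. We abbreviate $X\cup\{x\}$ by $X+x$ and $X\setminus\{x\}$ by $X-x$.

For $q\in[\frac12,1)$, the *$q$-relation* of $R$ contains the edge $x\to y$ iff $s_R(x,y)>q$. A non-empty set $X\subseteq A$ is

- *$q$-dominant* if $x\to y$ for all $x\in X$ and $y\notin X$;
- *$q$-stable* if there is no edge within $X$ and, for every $y\notin X$, there is $x\in X$ with $x\to y$.

The $q$-dominant sets are nested because the $q$-relation is asymmetric. We denote the smallest one by $\mathit{TC}_q(R)$, so $\mathit{TC}_{1/2}$ is the usual top cycle.

Every voter disagrees with some edge of any given cycle. A cycle of length $k\le m$ therefore has an edge with share at most $1-\frac1k$, and the $q$-relation is acyclic if $q\ge1-\frac1m$. In this case, there is a unique $q$-stable set $\mathit{ST}_q(R)$. It is found by going through the alternatives in topological order and selecting those not defeated by a previously selected one.

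For example, let $q=\frac23$ and consider four voters with rankings $abc$, $abc$, $bca$, and $cab$. The only edges are $a\to b$ and $b\to c$. The stable set is $\{a,c\}$, whereas $\mathit{TC}_q$ and the Pareto rule return all three alternatives.

### Social Choice Correspondences

An *SCC* $f$ maps every profile to a non-empty subset of $A$. It is *$q$-majoritarian* if $f(R)$ only depends on the $q$-relation of $R$, and *share-based* if $f(R)$ only depends on $s_R$. The share-based SCCs include all $q$-majoritarian SCCs, the Pareto rule, and all homogeneous SCCs that only depend on majority margins. An SCC is

- *neutral* if renaming the alternatives renames the choice set accordingly;
- *non-imposing* if its range contains every singleton, and *set non-imposing* if its range contains every non-empty set;
- *monotonic* if a chosen alternative stays chosen when a voter moves it up by one position;
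- *Pareto-optimal* if it never chooses $y$ when $s_R(x,y)=1$ for some $x$.

A *$q$-dominant set rule* always returns a $q$-dominant set. It is *robust* if $f(R')\subseteq f(R)$ whenever $f(R)$ is $q$-dominant in $R'$.

### Fishburn's Extension and Strategyproofness

Write $X\succ_iY$ if $x\succ_iy$ for all $x\in X$ and $y\in Y$. Voter $i$ *prefers* $Y$ to $X\ne Y$ if
$$Y\setminus X\succ_iX\quad\text{and}\quad Y\succ_iX\setminus Y.$$
An SCC is *strategyproof* if no voter can obtain a preferred set by reporting another ranking.

Returning the undefeated alternatives is not strategyproof. In the example above, the voter with ranking $bca$ can change this set from $\{a\}$ to $\{a,c\}$ by reporting $cba$.

## 4 Results

Our first theorem describes the strategyproof SCCs that are based on a supermajority relation.

**Theorem 1.** *Let $q\in(\frac12,1)$ and let $f$ be a $q$-majoritarian, neutral, and non-imposing SCC. Then $f$ is strategyproof iff*

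1. *$f$ is a robust $q$-dominant set rule, or*
2. *$q\ge1-\frac1m$ and $f=\mathit{ST}_q$.*

The stable set is strategyproof because any manipulation would reveal a cycle.

**Lemma 1.** *For $q\in[1-\frac1m,1)$, the SCC $\mathit{ST}_q$ is strategyproof, monotonic, and Pareto-optimal.*

*Proof.* Suppose that a voter changes $R$ into $R'$ and prefers $Y=\mathit{ST}_q(R')$ to $X=\mathit{ST}_q(R)$.

Every $y\in Y\setminus X$ is defeated in $R$ by some $x\in X$. The manipulator truly prefers $y$ to $x$, so this edge persists in $R'$. Hence, $x\in X\setminus Y$. Similarly, every $x\in X\setminus Y$ is defeated in $R'$ by some $y\in Y$. The manipulator truly prefers $y$ to $x$, so this edge is already present in $R$. Hence, $y\in Y\setminus X$. Every member of the non-empty set $X\triangle Y$ is thus defeated in $R$ by another member, which contradicts acyclicity.

For monotonicity, suppose that $x\in X$ is moved above $y$. If this deletes the edge $y\to x$, then $y\notin X$ and $X$ remains stable. If it adds the edge $x\to y$, the subgraph of alternatives that can reach $x$ is unchanged, and this subgraph determines whether $x$ is chosen.

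Finally, let $s_R(x,y)=1$. Either $x\in X$, or some $z\in X$ defeats $x$ and therefore also $y$. In both cases, $y\notin X$. ∎

Replacing non-imposition with stronger conditions singles out the top cycle and the stable set.

**Corollary 1.** *Let $q\in(\frac12,1)$ and let $f$ be a $q$-majoritarian, neutral, and strategyproof SCC.*

1. *$f$ is set non-imposing iff $f=\mathit{TC}_q$, or $q\ge1-\frac1m$ and $f=\mathit{ST}_q$.*
2. *$f$ is Pareto-optimal iff $q\ge1-\frac1m$ and $f=\mathit{ST}_q$.*

*Proof.* Both conditions imply non-imposition, so Theorem 1 applies. If a robust $q$-dominant set rule returns the set $\mathit{TC}_q(R)$ for some profile, it must also return it for $R$. Conversely, $\mathit{TC}_q$ and $\mathit{ST}_q$ return $X$ for two voters who rank $X$ on top in opposite orders. This proves the first claim.

For the second claim, consider two voters whose rankings start with $abc$ and $cab$. Every $q$-dominant set contains the Pareto-dominated alternative $b$. Only $\mathit{ST}_q$ remains, and it is Pareto-optimal by Lemma 1. ∎

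A share-based SCC does not come with a quota, so we read one off from its behavior:
$$q(f)=\inf\{s_R(x,y)\colon R\text{ is rich},\ f(R)=\{x\},\ y\ne x\},\qquad\inf\emptyset=1.$$
For instance, $q(f)\le\frac12$ for every Condorcet extension, and $q(\mathit{TC}_q)=q(\mathit{ST}_q)=q$.

**Theorem 2.** *Let $f$ be a share-based, neutral, monotonic, and strategyproof SCC with $q(f)<1-\frac1m$. For every rich profile $R$ and all $x\in f(R)$ and $y\notin f(R)$,*
$$s_R(x,y)>\tfrac12\quad\text{and}\quad s_R(x,y)\ge q(f).$$
*In particular, $f(R)$ contains the top cycle for every rich profile $R$.*

The bound is tight for every $m$. The SCC $\mathit{ST}_{1-1/m}$ satisfies all other assumptions, and it returns $A-b$ in a rich profile in which $a\to b$ and all other pairs are tied.

Both theorems rest on a dichotomy. We first show that a single violation of dominance forces the SCC to reject the loser of an isolated defeat, just as the stable set does. We then show that such an SCC is manipulable if its quota is below $1-\frac1m$. The difficulty is that a share-based SCC may also reject an alternative because of several weaker defeats. We therefore strengthen a rotation-symmetric profile until the defeats of each alternative first suffice for rejection. By neutrality, all alternatives are still chosen. Apart from a degenerate case, which is treated separately, a single voter can now bring every alternative except his least preferred one back below the threshold. Exactly this alternative is then rejected.

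We close with several remarks.

**Remark 1 (Non-imposition).** Theorem 1 requires non-imposition when $m\ge4$ and $q\ge1-\frac1m$. Go through the alternatives in topological order and reject those that are defeated by at least *two* selected alternatives. The first argument in the proof of Lemma 1 shows that this neutral SCC is strategyproof. It is neither $\mathit{ST}_q$ nor a $q$-dominant set rule.

**Remark 2 (Rich profiles).** Theorem 2 does not extend to all profiles. The top cycle of the Pareto-optimal alternatives is strategyproof (Brandt and Lederer, 2023, Remark 8) and satisfies the other assumptions. It returns $\{a,c\}$ for the two-voter profile $abc$, $cab$, although $b$ and $c$ are tied.

**Remark 3 (Large quotas).** For $q\ge1-\frac1m$, the stable set is not the only exception among share-based SCCs. Modify $\mathit{ST}_q$ by rejecting the Condorcet loser, if there is one, whenever the $q$-relation is empty. The Condorcet non-loser rule is strategyproof, so a manipulation would have to switch between a set $X$ chosen for an empty relation and a stable set $Y\ne X$ of a non-empty one. Since $|X|\ge m-1$ and $Y\ne A$, some $x\in X\setminus Y$ is defeated by some $y\in Y$ in the latter relation. A voter who prefers $Y$ cannot create this edge, and a voter who prefers $X$ cannot destroy it.

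**Remark 4 (Groups).** The proofs of strategyproofness only use that manipulators prefer the new set to the old one. All SCCs in Theorem 1 are therefore also immune to groups whose members all prefer the new set.

**Remark 5 (Monotonicity).** We do not know whether Theorem 2 requires monotonicity. Because of this assumption and the absence of robustness in its conclusion, it does not subsume the characterization by Brandt and Lederer.

## A Omitted Proofs

Section A.1 describes which shares are feasible. Section A.2 derives basic consequences of strategyproofness, Section A.3 proves the dichotomy, and Section A.4 excludes its second case for small quotas. Section A.5 completes the proofs.

Throughout Sections A.2 to A.4, *$f$ is a share-based, neutral, and strategyproof SCC that is either monotonic or $q$-majoritarian for some $q\in(\frac12,1)$.*

### A.1 Share Matrices

A *matrix* on a non-empty set $S\subseteq A$ assigns numbers $p(x,y)=1-p(y,x)$ to distinct $x,y\in S$. We view it as a vector with one coordinate per unordered pair. The *column* of $y$ is $(p(x,y))_{x\in S-y}$. A pair is *tied* if its entry is $\frac12$, and a set is tied if all its pairs are.

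The *linear ordering polytope* is the convex hull of the share matrices of single voters. It has full dimension because swapping adjacent alternatives changes only one coordinate. We call its interior points *interior matrices* and denote the set of rational ones by $P(S)$. The matrices of rich profiles are interior, including the *center*, in which $S$ is tied. A matrix is thus interior iff it stays in the polytope when stretched slightly away from the center. In particular, restrictions of interior matrices are interior.

For $\omega\in(0,1)^X$ and $y\notin X$, the *flat matrix* $F(\omega)$ on $X+y$ has $X$ tied and gives $x$ the share $\max(\omega_x,\frac12)$ against $y$.

**Lemma 2.**

- (a) *Replacing the alternatives of an interior matrix with disjoint sets, each carrying an interior matrix, yields an interior matrix.*
- (b) *Flat matrices are interior.*
- (c) *If $|S|\le4$, a matrix with entries in $(0,1)$ is interior iff $0<p(x,y)+p(y,z)-p(x,z)<1$ for all distinct $x,y,z$.*
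- (d) *Let $\Gamma$ be a compact set of interior matrices on $A$. For all sufficiently large $n$, every matrix in $\Gamma$ whose entries are multiples of $\frac1n$ is the share matrix of a rich profile with $n$ voters.*

*Proof.* (a) Draw a ranking of the sets and a ranking within each set independently. This construction commutes with stretching.

(b) For a partition $X=U\cup V$, take one voter with ranking $U,y,V$ and one who ranks $X$ in the opposite order and $y$ last. This yields all flat matrices with column entries in $\{\frac12,1\}$. Convexity and stretching prove the claim.

(c) For at most five alternatives, the polytope is described by the weak versions of these inequalities (Dridi, 1980).

(d) There is $\varepsilon>0$ such that each $p\in\Gamma$ is a mixture giving weight at least $\varepsilon$ to every ranking. Multiply the weights by $n$ and round them up or down to integers with sum $n$. Each pairwise count then differs from its target by an integer of size at most $m!$. At most $m^2m!$ adjacent swaps by distinct voters correct these errors. If $\varepsilon n>m^2m!+2$, this is possible while leaving one voter of each type untouched. ∎

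By (d), $f(p)$ is defined for all $p\in P(A)$. A *step raising $a$ against $b$* leads from one matrix in $P(S)$ to another by increasing $p(a,b)$ and changing no other pair. To *move* from $p$ to $p'$ means to follow a finite sequence of steps in which each coordinate changes monotonically. Subdividing the segment from $p$ to $p'$ shows that this is always possible, even within a prescribed neighborhood of the segment. All parameters of matrices at which we evaluate $f$ are rational.

### A.2 Implications of Strategyproofness

**Lemma 3.** *If a step raising $a$ against $b$ in $P(A)$ changes the choice set from $X$ to $Y\ne X$, then $b\in X$, $a\in Y$, and $\{a,b\}\not\subseteq X\cap Y$.*

*Proof.* Divide the step into small steps of size $\frac1n$ between rich profiles with $n$ voters, using Lemma 2(d). It suffices to prove the claim for these. It then follows that $a$ never leaves the choice set, that $b$ never enters it, and that nothing changes while both stay chosen. This gives the claim for the whole step.

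If the claim fails for a small step, then
$$b\notin X,\quad\text{or}\quad a\notin Y,\quad\text{or}\quad a,b\in X\cap Y.\tag{1}$$
A voter prefers $Y$ to $X$ iff he ranks the sets $Y\setminus X$, $X\cap Y$, and $X\setminus Y$ in this order.

If $f$ is monotonic, $b\notin X$ implies $b\notin Y$, and $a\notin Y$ implies $a\notin X$. By (1), one of $a$ and $b$ lies outside $X\cup Y$, or both lie in $X\cap Y$. Some voter therefore prefers $Y$ to $X$ and ranks $b$ directly above $a$. He can manipulate by swapping them.

If $f$ is $q$-majoritarian, we may assume from the outset that no entry for another pair equals $q$, as slightly decreasing such entries preserves the $q$-relation. Take $n$ so large that these entries differ from $q$ by more than $\frac1n$. By (1), some voter prefers $Y$ to $X$ and ranks $b$ above $a$. Reversing his ranking has the same effect on the $q$-relation as the small step, so he can manipulate. ∎

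We mostly use Lemma 3 in the following form, often without mention. *If $a$ is chosen, it stays chosen, and either nothing changes or $b$ leaves. If $b$ is unchosen, nothing changes.*

The next lemma lets us delete unchosen alternatives. Its first three properties are versions of set-monotonicity (Brandt, 2015), weighted covering (Dutta and Laslier, 1999), and the strong superset property. We write $f_S(p)$ for $f_S(p|_S)$.

**Lemma 4.** *There are maps $f_S$ from $P(S)$ to the non-empty subsets of $S$, with $f_A=f$, that commute with bijections between subsets of $A$, satisfy Lemma 3, and have the following properties.*

- (SM) *If $f_S(p)=X$, $p'|_X=p|_X$, and $p'(x,y)\ge p(x,y)$ for all $x\in X$ and $y\in S\setminus X$, then $f_S(p')=X$.*
- (COV) *Suppose that $x$ covers $y$, i.e., $p(x,y)\ge\frac12$ and $p(x,z)\ge p(y,z)$ for all other $z$. If $y\in f_S(p)$, then $x\in f_S(p)$.*
- (RES) *If $f_S(p)\subseteq S'\subseteq S$, then $f_{S'}(p)=f_S(p)$.*
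- (TOP) *If the strict majority relation of $p$ is acyclic and $p(x,y)\ge\frac12$ for all $y\in S-x$, then $x\in f_S(p)$.*

*Proof.* Any neutral map satisfying Lemma 3 satisfies (SM) and (COV). For (SM), move from $p$ to $p'$. For (COV), suppose that $y$ is chosen and $x$ is not, and turn $x$ into a copy of $y$ that is tied with $y$. The result is interior by Lemma 2(a). By (SM), the choice set is unchanged, contradicting neutrality.

For $p\in P(S)$, let $p^\eta\in P(A)$ extend $p$ such that $A\setminus S$ is tied and each member of $S$ has share $1-\eta$ against each non-member. For small $\eta$, members cover non-members, so $f(p^\eta)$ is a subset or a superset of $S$. If it is a subset, (SM) shows that it is the same for all smaller $\eta$. We can thus define
$$f_S(p)=f(p^\eta)\cap S\quad\text{for all sufficiently small }\eta>0.$$
These maps inherit neutrality and Lemma 3, and hence also (SM) and (COV).

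For (RES), let $S'\ne S$. Then $f_S(p)\ne S$, so $f(p^\eta)=f_S(p)$ for small $\eta$. Now apply (SM) to $p^\eta$ and $(p|_{S'})^{\eta'}$ for sufficiently small $\eta'$.

For (TOP), suppose that $x$ is unchosen. By acyclicity, some $z\ne x$ has no share above $\frac12$. Since $x$ covers $z$, it is unchosen and can be deleted by (RES). Repeating this leaves only $x$, a contradiction. ∎

Let $W$ be the set of rationals $w\in(0,1)$ such that $f_{\{a,b\}}(p)=\{a\}$ when $p(a,b)=w$. This set is upward closed by (SM), so neutrality gives $W\subseteq(\frac12,1)$. By (RES) and the construction of $f_S$, it is precisely the set whose infimum defines $q(f)$.

The next lemma simplifies matrices that have a single unchosen alternative. This alternative may change in every step, so some care is needed to stay inside the polytope.

**Lemma 5.** *Let $\mathcal B\subseteq P(S)$ be a non-empty set of matrices, each with exactly one unchosen alternative. Suppose that $\mathcal B$ is closed under steps that raise a chosen alternative against another alternative to a share of at most $\frac12$. Then some $p\in\mathcal B$ equals the flat matrix $p^\flat$ defined by the column of its unchosen alternative.*

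*Proof.* Fix $p_0\in\mathcal B$. Let $\Gamma$ be the convex hull of $p_0$ and all flat matrices on $S$ whose entries are at most the largest entry of $p_0$. This is a compact set of interior matrices. Let $n$ be a large even common denominator of the entries of $p_0$. We take steps of size $\frac1n$, each moving a coordinate toward $\frac12$.

Suppose that the current matrix $p\in\mathcal B$ differs from $p^\flat$, and let $\pi$ be the point of $\Gamma$ nearest to $p$ in the Euclidean norm. Since $p^\flat\in\Gamma$,
$$\langle p-\pi,\,p^\flat-p\rangle=\langle p-\pi,\,p^\flat-\pi\rangle-\|p-\pi\|^2\le0.$$
Some coordinate in which $p$ and $p^\flat$ differ thus contributes a non-positive term. Moving it by $\frac1n$ toward $p^\flat$ increases the squared distance to $\Gamma$ by at most $1/n^2$.

There can be at most $m^2n$ such steps, so the squared distance never exceeds $m^2/n$. For large $n$, we therefore stay in $P(S)$. Every step has the form required in the lemma, so we also stay in $\mathcal B$, and the process ends with $p=p^\flat$. ∎

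### A.3 The Dichotomy

A matrix $p\in P(S)$ is *loose* if $p(x,y)\notin W$ for some $x\in f_S(p)$ and $y\in S\setminus f_S(p)$. We call $f$ *eliminative* if $W\ne\emptyset$ and $f_S(p)=S-b$ whenever $p(a,b)\in W$ and all other pairs in $S$ are tied.

**Lemma 6.** *If $W\ne\emptyset$ and some matrix is loose, then $f$ is eliminative.*

*Proof.* **Step 1: There is a loose flat matrix.**

Let $S$ be a smallest set with a loose matrix, and let $\mathcal B$ be the set of loose matrices on $S$. By (RES), each has exactly one unchosen alternative $y$. Consider a step raising a chosen $a$ against $b$ to a share of at most $\frac12$. If $b$ is unchosen afterwards, the pair $(a,b)$ shows that the new matrix is loose. Otherwise, neither the choice set nor the column of $y$ has changed. Hence, Lemma 5 applies.

We obtain a matrix $p$ on $S=X+y$ such that $X$ is tied, $f_S(p)=X$, and $\frac12\le s_0=p(x,y)\notin W$ for some $x\in X$. By the definition of $W$, the set $Z=X-x$ is non-empty.

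All matrices constructed below arise by substituting tied sets into a matrix on at most four alternatives. They are interior by Lemma 2(a) and (c), and we point out the critical inequalities.

**Step 2: An isolated defeat eliminates one of three alternatives.**

Say that a vector $r\in[\frac12,1)^Z$ *wins* if $f_X$ returns $\{x\}$ when $Z$ is tied and $x$ has share $r_z$ against each $z\in Z$. Since $W\ne\emptyset$, $f$ returns $\{x\}$ for some matrix in $P(A)$. By (RES) and (SM), some constant vector $(u,\dots,u)$ wins. By (RES), $u\in W$, and $(s_0,\dots,s_0)$ does not win.

Choose $\eta\in(0,\frac12)$ with $p(z,y)\le1-\eta$ for all $z\in Z$, and a positive $\theta<\eta$ such that $u-s_0$ is a multiple of $\theta$. Starting from $(u,\dots,u)$, repeatedly decrease a largest entry by $\theta$. We encounter a winning vector $r$ whose successor does not win. Its largest entry is $s+\theta$ for some $s\ge s_0$, and all its entries are $s$ or $s+\theta$.

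Let $G$ be the matrix on $S$ in which $Z$ is tied and
$$G(x,z)=r_z,\qquad G(z,y)=1-\eta,\qquad G(x,y)=s.$$
It is interior because $r_z+(1-\eta)-s<1$. Let $G'$ arise from $G$ by tying $x$ with $Z$. Then $f_S(G')=X$ by (SM). On the other hand, $f_S(G)\ne X$ because $f_X(G)=\{x\}$. When we move from $G'$ to $G$, every change makes a member of $Z$ leave. Hence, some member of $Z$ is unchosen at $G$.

Moreover, $y$ is chosen at $G$. Otherwise, (RES) gives $f_S(G)=\{x\}$. We could then delete some $z$ with $r_z=s+\theta$ and tie all alternatives other than $x$ without changing the choice set. By neutrality, the successor of $r$ would win.

Now raise $y$ against $Z$ until these pairs are tied. Then $y$ stays chosen and some member of $Z$ is still unchosen. Next, tie $y$ with $x$. This changes nothing because $x$ remains chosen by (TOP). Finally, raise $x$ against every member of $Z$ to share $u$. Some member of $Z$ is still unchosen, so all are by neutrality. As $x$ and $y$ are tied, (RES) shows that the choice set is $\{x,y\}$.

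After deleting all but one member of $Z$ and renaming, we have a matrix $t$ on $\{a,b,c\}$ with $t(b,c)=u$, both other pairs tied, and choice set $\{a,b\}$.

**Step 3: $f$ is eliminative.**

Choose a new $\eta\in(0,1-u)$ with $f(t^\eta)=\{a,b\}$. Take $w\in W$ and $w'\notin W$ such that
$$\tfrac12\le w'<w<w'+\eta\quad\text{and}\quad w\le u.$$
We can choose $w$ to be at most any given element of $W$. By (SM), it thus suffices to treat isolated defeats with share $w$.

Consider the following matrices on $A$, in which the possibly empty set $O=A\setminus\{a,b,c\}$ is tied. The critical inequality is $w+(1-\eta)-w'<1$.

| | $(a,b)$ | $(a,c)$ | $(b,c)$ | $(a,O)$ | $(b,O)$ | $(c,O)$ |
|---|---|---|---|---|---|---|
| $G_1$ | $\frac12$ | $w'$ | $1-\eta$ | $1-\eta$ | $1-\eta$ | $\frac12$ |
| $G_2$ | $w$ | $w'$ | $1-\eta$ | $1-\eta$ | $1-\eta$ | $\frac12$ |

By (SM), $f(G_1)=\{a,b\}$. Since $w\in W$, (RES) shows that $f(G_2)\ne\{a,b\}$, so $b$ leaves. As $b$ covers every member of $O$ in $G_2$, we have $f(G_2)\subseteq\{a,c\}$. Neither $w'$ nor $1-w'$ is in $W$, so $f(G_2)=\{a,c\}$.

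Now let $S=\{a,c\}\cup E$ for an arbitrary non-empty $E\subseteq A\setminus\{a,c\}$. Consider the following matrices, in which $E$ is tied. The critical inequality is the same as before.

| | $(c,a)$ | $(a,E)$ | $(c,E)$ |
|---|---|---|---|
| $G_3$ | $1-w'$ | $1-\eta$ | $w'$ |
| $G_4$ | $w$ | $1-\eta$ | $w'$ |
| $G_5$ | $w$ | $\frac12$ | $\frac12$ |

Applying (RES) and (SM) to $G_2$ gives $f_S(G_3)=\{a,c\}$. Since $w\in W$, the step to $G_4$ changes the choice set, so $a$ leaves. Since $w'\notin W$, the new set is not $\{c\}$. Neutrality yields $f_S(G_4)=S-a$.

Finally, move to $G_5$. Steps against the unchosen alternative $a$ change nothing. Steps against $c$ change nothing either, because $c$ stays chosen by (TOP). Hence, $f_S(G_5)=S-a$. The case $|S|=2$ is the definition of $W$, and neutrality completes the proof. ∎

### A.4 Consequences of Eliminativeness

In this section, $f$ is eliminative. A rational vector $\omega\in(0,1)^X$ is *fatal* if $y\notin f_{X+y}(F(\omega))$. The members of $X$ are always chosen in $F(\omega)$ by (TOP). Fatality does not depend on the order of the entries and is preserved when entries increase. By neutrality, a vector without entries above $\frac12$ is not fatal. A matrix is *safe* if none of its columns is fatal.

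For a partition $S=D\cup\{v\}\cup Z$, vectors $\omega,\omega'\in[\frac12,1)^D$, and $w\in W$, let $T(\omega,\omega',w)$ be the matrix $T$ in which $D$ and $Z$ are tied and
$$T(d,v)=\omega_d,\qquad T(d,z)=\omega'_d,\qquad T(v,z)=w\qquad(d\in D,\ z\in Z).$$
By Lemma 2(a) and (b), it is interior if $\omega'=\omega$. It is therefore also interior if $\omega'$ is sufficiently close to $\omega$, uniformly for $\omega$ in a compact set.

**Lemma 7.**

- (a) *If $Z\ne\emptyset$ and $T=T(\omega,\omega',w)\in P(S)$, then $f_S(T)\ne S$.*
- (b) *A vector $\omega$ of length at most $m-2$ is fatal iff $(\omega,\frac12)$ is fatal.*
- (c) *If $p\in P(S)$ is safe, then $f_{S'}(p)=S'$ for every non-empty $S'\subseteq S$.*

*Proof.* (a) Suppose that $f_S(T)=S$. Move to the matrix in which $D$ is tied with all other alternatives. The members of $D$ stay chosen by (TOP), so nothing changes. Then tie $v$ with all but one member of $Z$. Now $v$ stays chosen by (TOP), so the choice set is still $S$. This contradicts that $f$ is eliminative.

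(b) We may assume that all entries of $\omega$ are at least $\frac12$. Let $X$ be its index set, let $e$ be the index of the additional entry, and let $S=X+e+y$.

Suppose that $(\omega,\frac12)$ is fatal. Starting from $F(\omega,\frac12)$, raise each $x\in X$ against $e$ to share $\omega_x$. Every change makes $e$ leave, so in the end $y$ or $e$ is unchosen. By neutrality, both are, and (RES) shows that $\omega$ is fatal.

Conversely, suppose that $\omega$ is fatal and $(\omega,\frac12)$ is not. Fix $w\in W$. Decrease $\omega$ toward $(\frac12,\dots,\frac12)$ in small increments, replace it with the last fatal vector, and let $\omega'$ be the next one. For sufficiently small increments, $T=T(\omega,\omega',w)$ with $D=X$, $v=y$, and $Z=\{e\}$ is interior.

The vector $(\omega,\frac12)$ is still not fatal, so all of $S$ is chosen at $F(\omega,\frac12)$. Move from there to $T$. Every step raises some alternative against $e$. By (a), there is a first change, at which $e$ leaves. By (RES), the new choice set is $f_{X+y}(F(\omega))=X$. Deleting $y$ shows that the current shares of $X$ against $e$ form a fatal vector. They are at most $\omega'$, a contradiction.

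(c) By (b), restrictions of safe matrices are safe. Suppose that $S$ is a smallest set for which the set $\mathcal B$ of safe matrices with $f_S(p)\ne S$ is non-empty. By (RES), each of them has exactly one unchosen alternative. The steps in Lemma 5 move an entry toward $\frac12$ and thus preserve safety. They also leave some alternative unchosen. Hence, $\mathcal B$ contains a matrix with $p=p^\flat$. The column of its unchosen alternative is fatal, a contradiction. ∎

For the rest of this section, assume toward a contradiction that $q(f)<1-\frac1m$. Write $A=\{a_0,\dots,a_{m-1}\}$ with indices modulo $m$, and define
$$C_\lambda(a_i,a_{i+k})=\gamma_k(\lambda)=\tfrac12+\lambda\left(\tfrac12-\tfrac km\right)\qquad(1\le k\le m-1).$$
The matrix $C_1$ is generated by the $m$ rotations of the ranking $a_0,\dots,a_{m-1}$, and $C_0$ is the center. Since $\gamma_1(1)=1-\frac1m$, we can fix a rational $\lambda_0\in(0,1)$ with $\gamma_1(\lambda_0)\in W$. We also fix $w\in W$ with $w>\gamma_1(\lambda_0)$.

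Let $g=\lfloor m/2\rfloor$ and $h=m-1-g$, and put
$$v=a_0,\qquad Z=\{a_1,\dots,a_g\},\qquad D=\{a_{g+1},\dots,a_{m-1}\}.$$
Let $\tau$ be the operation that ties all pairs within $Z$, and let $\sigma$ be the operation that ties $v$ with every member of $Z$.

We claim that $\tau C_1$, $\sigma C_1$, and $\sigma\tau C_1$ lie in the polytope. Take $2m$ voters whose rotations start with $a_1,a_1,a_2,a_2,\dots,a_m,a_m$. The first $m$ voters rank $D$ above $v$. The last $m$ voters rank $Z$ consecutively and below $v$. To implement $\sigma$, let the first $m$ voters move $v$ to the bottom. To implement $\tau$, let voter $m+i$ order $Z$ opposite to voter $i$. These modifications can be combined, which proves the claim.

Let $T_\lambda=T(\omega,\omega,w)$ for $\omega_d=C_\lambda(d,v)$. The matrices
$$C_\lambda,\quad\tau C_\lambda,\quad\sigma C_\lambda,\quad\sigma\tau C_\lambda,\quad T_\lambda,\quad\sigma T_\lambda\qquad(0\le\lambda\le\lambda_0)$$
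thus form a compact set of interior matrices. Fix $\delta_0>0$ such that $\gamma_1(\lambda_0)+\delta_0\le w$ and every matrix within distance $2\delta_0$ of this set is interior. From now on, distances refer to the maximum norm.

**Lemma 8.** *Let $p\in P(A)$ be within $\delta_0$ of $C_\lambda$ for some $\lambda\in[0,\lambda_0]$. Let $\omega=(p(d,v))_{d\in D}$, and let $\omega'$ satisfy $\frac12\le\omega'_d\le\omega_d\le\omega'_d+\delta_0$ for all $d\in D$. Suppose that*

- (i) *$\omega$ is fatal and $\omega'$ is not,*
- (ii) *$p|_{A-v}$ is safe, and*
- (iii) *$p(v,z)\ge\frac12$ and $p(d,z)\le\omega'_d$ for all $d\in D$ and $z\in Z$.*

*Then $f(p)=A-v$.*

*Proof.* **Step 1: Constructing a path.**

Let $T=T(\omega,\omega',w)$, and let $\rho$ be the operation that sets the shares of $D$ against $v$ to $\omega'$. By the choice of $\delta_0$, the matrices $r$, $\rho r$, and $\sigma\rho r$ are interior for $r\in\{p,\tau p,T\}$. This condition on $r$ is convex and open. We can therefore move from $p$ to $\tau p$ and then to $T$ such that it holds for every matrix $r$ on the path. The shares of $D$ against $v$ stay fixed, and no step raises an alternative against $v$.

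Each $r|_{A-v}$ is safe. In the first part of the path, entries only move toward $\frac12$. In the second part, entries within $D$ move toward $\frac12$, and shares of $Z$ against $D$ decrease by (iii). So no column of a member of $D$ becomes fatal. The column of each $z\in Z$ then consists of ties and a vector bounded by $\omega'$, so it is not fatal either.

Consequently, $\sigma\rho r$ is safe as well. In this matrix, $v$ has no share above $\frac12$, and its column consists of $\omega'$ and ties.

**Step 2: $D\subseteq f_S(r)$ for every $r$ on the path and every $S\supseteq D+v$.**

Consider any matrix that agrees with $r$ on $A-v$. If $f_S$ does not choose $v$, it returns $S-v$ by (RES) and Lemma 7(c). Hence, $v$ is chosen whenever a member of $D$ is not.

Suppose that a member of $D$ is unchosen at $r$, and move to $\rho r$. Each step raises the chosen alternative $v$ against a member of $D$, so some member of $D$ remains unchosen. Thus, $X=f_S(\rho r)$ contains $v$ and omits some $d\in D$.

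Restrict to $X+d$ and move to $\sigma\rho r$. Each step raises a member of $Z\cap X$ against $v$. The first change, if there is one, makes $v$ leave, and nothing changes afterwards. Hence, $f_{X+d}(\sigma\rho r)\ne X+d$, contradicting Lemma 7(c).

**Step 3: $v\notin f(p)$.**

Otherwise, choose a smallest $S\supseteq D+v$ such that $v\in f_S(r)$ for some $r$ on the path. By Step 2, (RES), and minimality, $f_S$ returns $S$ at each matrix on the path at which it chooses $v$. At all other matrices on the path, it returns $S-v$.

By Lemma 3, a change from $S$ to $S-v$ requires raising some alternative against $v$. This never happens, so $f_S(T)=S$. If $S\cap Z=\emptyset$, this contradicts that $\omega$ is fatal. Otherwise, it contradicts Lemma 7(a).

Hence, $v\notin f(p)$, and $f(p)=A-v$ follows from (RES) and (ii). ∎

**Lemma 9.** *If $f$ is eliminative, then $q(f)\ge1-\frac1m$.*

*Proof.* We continue to assume the opposite. Let $\gamma(\lambda)=(\gamma_1(\lambda),\dots,\gamma_h(\lambda))$. Since $\gamma_1(\lambda_0)\in W$, Lemma 7(b) shows that $\gamma(\lambda_0)$ is fatal.

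**Case 1: $\gamma(\lambda_1)$ is not fatal for some rational $\lambda_1\in(0,\lambda_0)$.**

Let $n$ be a large even common denominator of the entries of $\gamma(\lambda_1)$ and $\gamma(\lambda_0)$, and put $\delta=\frac1n$. Round the entries of $\gamma(\lambda)$ down to multiples of $\delta$ while $\lambda$ increases from $\lambda_1$ to $\lambda_0$. Let $(\beta_1,\dots,\beta_h)$ be the first fatal vector that occurs. Then $(\beta_1-\delta,\dots,\beta_h-\delta)$ is not fatal.

Put $\beta_{m-k}=1-\beta_k$ for $k\le h$, and $\beta_{m/2}=\frac12$ if $m$ is even. The matrix $C$ with $C(a_i,a_{i+k})=\beta_k$ is within $\delta$ of some $C_\lambda$ with $\lambda\in[\lambda_1,\lambda_0]$. For large $n$, we thus have
$$2\delta\le\delta_0,\qquad\beta_h-\delta\ge\tfrac12,\qquad\beta_{k+1}+\delta\le\beta_k-\delta\quad(1\le k\le m-2),\tag{2}$$
and $C$ is the share matrix of a rich profile with $n$ voters by Lemma 2(d). Since $C$ is invariant under rotation, $f(C)=A$.

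Let a voter with ranking $a_1,\dots,a_{m-1},v$ report $a_{m-1},\dots,a_1,v$ instead, and let $p$ be the resulting matrix. The column of $a_j$ in $p|_{A-v}$ is
$$(\beta_1-\delta,\dots,\beta_{j-1}-\delta,\ \beta_{j+1}+\delta,\dots,\beta_{m-1}+\delta).$$
By (2), this vector is bounded by $(\beta_1-\delta,\dots,\beta_{m-2}-\delta)$. The latter is not fatal by Lemma 7(b), as its entries after position $h$ are below $\frac12$. So $p|_{A-v}$ is safe.

For $d=a_{m-k}\in D$, we have $p(d,v)=\beta_k$, and we set $\omega'_d=\beta_k-\delta$. For $z=a_j\in Z$, we have $p(v,z)=\beta_j\ge\frac12$ and $p(d,z)=\beta_{k+j}+\delta\le\omega'_d$. Lemma 8 yields $f(p)=A-v$. The deviating voter ranks $v$ last and thus prefers $A-v$ to $A$, contradicting strategyproofness.

**Case 2: $\gamma(\lambda)$ is fatal for all rational $\lambda\in(0,\lambda_0)$.**

Then the vector consisting of $h$ entries $\frac12+\varepsilon$ is fatal for every rational $\varepsilon\in(0,\frac12)$. Let $j\in\{1,\dots,h\}$ be the smallest length with this property. Choose $\varepsilon\le\delta_0$ such that the vector of $j-1$ entries $\frac12+\varepsilon$ is not fatal.

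Pick $d\in D$, $z\in Z$, and $D_0\subseteq D-d$ with $|D_0|=j-1$. Let $p$ assign the share $\frac12+\varepsilon$ to $(d,v)$, to $(v,z)$, and to all pairs in $D_0\times\{d,v,z\}$, and let all other pairs be tied. Lemma 8 applies with $\lambda=0$ and with $\omega'$ equal to $\frac12+\varepsilon$ on $D_0$ and $\frac12$ elsewhere. Hence, $f(p)=A-v$.

Now raise $z$ against $d$ to share $\frac12+\varepsilon$. The new choice set contains $z$ and omits $v$ or $d$. However, the new matrix is invariant under the cyclic permutation of $d$, $v$, and $z$. This contradicts neutrality. ∎

### A.5 Proofs of the Main Results

*Proof of Theorem 2.* Since $q(f)<1-\frac1m$, we have $W\ne\emptyset$. By Lemmas 6 and 9, no matrix is loose. Hence, $s_R(x,y)\in W$ for every rich $R$, $x\in f(R)$, and $y\notin f(R)$. The claim follows because $W\subseteq(\frac12,1)$ and $q(f)=\inf W$. ∎

*Proof of Theorem 1.* We start with the direction from right to left. Lemma 1 covers $\mathit{ST}_q$. For a robust $q$-dominant set rule, we recall the argument of Brandt and Lederer (2023). Suppose that a voter changes $R$ into $R'$ and prefers $Y=f(R')$ to $X=f(R)$.

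If $Y\not\subseteq X$, all edges from $X$ to $Y\setminus X$ persist in $R'$. Since $Y$ is $q$-dominant in $R'$, it follows that $X\subseteq Y$ and that $X$ is $q$-dominant in $R'$. If $Y\subsetneq X$, all edges from $Y$ to $X\setminus Y$ are already present in $R$, so $Y$ is $q$-dominant in $R$. Both cases contradict robustness.

For the other direction, let $f$ be strategyproof. Every $q$-relation is induced by a rich profile: take many copies of a profile inducing it and add each ranking once. It therefore suffices to consider $P(A)$, and non-imposition gives $W\ne\emptyset$. By construction, $f_S(p)$ only depends on the $q$-relation of $p$. Hence, $W$ is the set of rationals in $(q,1)$.

**Case 1: No matrix is loose.**

Then $f$ is a $q$-dominant set rule. If it is not robust, there are $p,p'\in P(A)$ such that $X=f(p)$ is $q$-dominant in $p'$ and $Y=f(p')\supsetneq X$. Choose $u\in W$ at least as large as all entries of $p$. For $r\in P(X)$, let $[r]$ agree with $r$ on $X$ and with $p'$ on $A\setminus X$, and let all shares of $X$ against $A\setminus X$ be $u$. This matrix is interior by Lemma 2(a).

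By (SM), $f([p|_X])=X$. Moreover, $f([p'|_X])=Y$ because this matrix has the same $q$-relation as $p'$. From either matrix, move to the matrix $[r]$ in which $X$ is tied. Every step raises a chosen alternative to a share of at most $\frac12$, so any change would produce a loose matrix. Hence, $X=f([r])=Y$, a contradiction.

**Case 2: Some matrix is loose.**

By Lemmas 6 and 9, $f$ is eliminative and $q\ge1-\frac1m$. All $q$-relations are thus acyclic.

Conversely, every acyclic graph $G$ on $A$ is a $q$-relation. Mix a topological ordering of $G$, with weight $2q-1$, with the center. This gives an interior matrix in which every forward pair has share exactly $q$. Perturb these shares to rationals slightly above $q$ on the edges of $G$ and slightly below $q$ on the other forward pairs. This construction also shows that, for each edge $e$, a single step leads from a matrix inducing $G-e$ to one inducing $G$.

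Suppose that $f\ne\mathit{ST}_q$. Take an acyclic graph $G$ with as few edges as possible such that its choice set $Y$ differs from its stable set $K$. For an edge $e=(a,b)$, the choice set of $G-e$ is its stable set $K_e$. There are two possibilities.

- If $a,b\in K_e$, then $Y\ne K_e$. Otherwise, $Y$ would contain exactly one edge of $G$ and $f_Y$ would return $Y$ by (RES), although $f$ is eliminative. Lemma 3 now gives $a\in Y$ and $b\notin Y$.
- Otherwise, $K_e$ is also stable in $G$, so $K_e=K\ne Y$. Lemma 3 gives $b\in K$.

Every $b\notin K$ has an incoming edge, which must be of the first kind. Hence, $Y\subseteq K$. As there are no edges within $K$, neutrality shows that $f_K$ returns $K$. By (RES), $Y=K$, a contradiction. ∎
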